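\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{enumitem,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\L{\mathsf{L}}
\def\U{\mathsf{U}}
\def\SS{\mathcal{S}}
\def\TT{\mathcal{T}}
\def\VV{\mathcal{V}}
\def\WW{\mathcal{W}}
\def\PP{\mathcal{P}}
\def\tA{\mathtt{A}}
\def\tO{\mathtt{O}}
\def\tG{\mathtt{G}}
\def\tB{\mathtt{B}}
\setlist[enumerate]{label={\rm(\arabic*)}, itemsep=0pt, topsep=2pt}
\setlist[itemize]{label=$\circ$, itemsep=0pt, topsep=2pt}

\title{Global correspondences for compositions of\\ $L$-fuzzy rough approximations}
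\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inequalities between compositions of lower and upper $L$-fuzzy rough approximations on a complete De~Morgan Heyting algebra, required to hold for all $L$-sets at all points. If the algebra is not a Kleene algebra, we prove that such an inequality corresponds to a first-order condition on the relation exactly when it is trivial or of Sahlqvist form. Every other inequality has no correspondent even on finite universes, and checking it is coNP-complete. Over every non-trivial algebra, this negative conclusion holds for all but a fraction $O(\log N/N)$ of the inequalities of length $N$. In particular, almost no modal reduction principle defines a first-order class of Kripke frames. For crisp relations, we also classify the inequalities whose sides have equal length and different first letters, and we find an infinite family with global correspondents but no pointwise ones. For Kleene algebras, including the crisp case, the classification remains incomplete.

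\smallskip\noindent
\textbf{Keywords:} rough set, $L$-fuzzy relation, relational correspondence, De~Morgan Heyting algebra, modal reduction principle
\end{abstract}

\section{Introduction}

In the rough set theory of Z.~Pawlak \cite{Pawlak}, a relation on a universe $U$ assigns to each subset a lower and an upper approximation. Pawlak used equivalences, but the definitions make sense for any binary relation. The two operators are then the necessity and possibility operators of modal logic \cite{YaoLin}.

D.~Dubois and H.~Prade \cite{DP} extended the approximations to fuzzy sets and fuzzy relations. B.~Pang, J.-S.~Mi and W.~Yao \cite{Pang} took the truth values from a complete De~Morgan Heyting algebra, and we work with their operators $\L$ and $\U$.

A correspondence result says that an inequality between compositions of $\L$ and $\U$ holds exactly when the relation has a certain property. For instance, $\U\U\le\U$ corresponds to transitivity. J.~J\"arvinen and M.~Kondo \cite{JK} obtained many such results by testing inequalities on singletons. They also showed that this test fails for $\L\le\U$ and $\L\U\le\U$, and they gave no correspondent for these two. This raises the question of which inequalities have a correspondent at all.

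For crisp relations, the inequalities are known as \emph{modal reduction principles}. Those of Sahlqvist form have first-order correspondents \cite{Sahlqvist}; see \cite{BCM,CMPP} for many-valued and rough set versions. The McKinsey axiom $\L\U\le\U\L$ has none \cite{vB75,Goldblatt}. The closest earlier work is that of J.~van Benthem \cite{vB76,vB83}, who determined the principles with a \emph{local} correspondent, that is, a formula expressing validity at a single point. The correspondences of rough set theory are \emph{global}: the inequality is required at all points. This is a different problem. Van Benthem observed that $\L\U\L\L\le\U\U\L\U$ has no local correspondent, although globally it just expresses seriality \cite{vB83}. To exclude a global correspondent, one has to place a difficult configuration at one point while keeping the inequality valid at every other point, including those of the configuration itself. We know of no earlier classification in the global sense. Correspondence on finite frames and its links with complexity are studied in \cite{BCY}.

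Our results are the following.
\begin{enumerate}
\item We solve the global problem over every algebra that is not a Kleene algebra. Only the trivial and the Sahlqvist inequalities have correspondents, even on finite universes, and all others are coNP-complete to check (Theorem~\ref{thm:main}). This determines the inequalities that have a correspondent over all complete De~Morgan Heyting algebras, which is the generality sought in \cite{JK,Pang}.
\item Over every non-trivial algebra, including $\{0,1\}$ and $[0,1]$, almost all inequalities have no correspondent (Corollary~\ref{cor:almost}). For crisp relations and sides of equal length, we obtain a full classification if the first letters differ or if only serial relations are considered (Corollary~\ref{cor:equal}).
\item For crisp relations and a non-empty word $\VV$, the inequality $\U\L\U\le\L\U\VV\L$ has a correspondent exactly when $\L$ occurs in $\VV$ (Theorem~\ref{thm:family}). These correspondences have no local version, and testing on finite and cofinite sets does not yield them.
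\end{enumerate}

Section~\ref{sec:prel} contains the definitions and two reductions. In Section~\ref{sec:corr} we prove the classification for non-Kleene algebras and show that it fails for every Kleene algebra. Section~\ref{sec:crisp} treats crisp relations. We end with some remarks on the cases left open.

\section{Preliminaries}\label{sec:prel}

\subsection{Approximation operators and words}

Throughout, $\mathbf L=(L,\vee,\wedge,\Rightarrow,{}',0,1)$ is a \emph{complete De~Morgan Heyting algebra} with $0\ne1$, that is, a complete Heyting algebra with an order-reversing involution $'$. In such an algebra $\wedge$ distributes over arbitrary joins and $\vee$ over arbitrary meets. It is a \emph{Kleene algebra} if $a\wedge a'\le b\vee b'$ for all $a,b\in L$. The algebras $\mathbf 2=\{0,1\}$ and $[0,1]$ are Kleene algebras. The four-element algebra $0<a,b<1$ with $a'=a$ and $b'=b$ is not.

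Let $U$ be a non-empty set. For an \emph{$L$-relation} $R\colon U\times U\to L$ and an \emph{$L$-set} $A\colon U\to L$, put
\[
\U A(x)={\bigvee}_y\big(R(x,y)\wedge A(y)\big),\qquad
\L A(x)={\bigwedge}_y\big(R(x,y)'\vee A(y)\big).
\]
The $L$-set $I_x$ has value $1$ at $x$ and $0$ elsewhere.

A \emph{word} is a finite, possibly empty, string of the letters $\L$ and $\U$. It denotes their composition, which is order-preserving. A \emph{factor} of a word is a block of consecutive letters. The \emph{dual} $\WW^d$ is obtained from $\WW$ by interchanging the two letters, and $(\WW A)'=\WW^d(A')$.

We always write $\SS=s_1\cdots s_m$ and $\TT=t_1\cdots t_n$. The relation $R$ \emph{satisfies} $\SS\le\TT$ if $\SS A(x)\le\TT A(x)$ for all $A$ and all $x$. The \emph{dual inequality} $\TT^d\le\SS^d$ is satisfied by the same relations.

\begin{definition}
The inequality $\SS\le\TT$ is \emph{simple} if $\SS=\TT$, or $\L\U$ is not a factor of $\SS$, or $\U\L$ is not a factor of $\TT$.
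\end{definition}

The last two cases are the Sahlqvist forms $\U^k\L^l\le\TT$ and $\SS\le\L^k\U^l$. They are dual to each other.

\subsection{Relational conditions}

We allow a wide language for properties of relations. \emph{Terms} are built from $R(x,y)$, $I_x(y)$, elements of $L$ and variables ranging over $L$, by means of $\vee,\wedge,\Rightarrow,{}'$ and the operations $\bigvee_x$, $\bigwedge_x$, where $x$ ranges over $U$. A \emph{relational condition} is a sentence built from inequalities between terms by Boolean connectives and quantifiers over $U$ and over $L$. All properties of relations defined in \cite{JK} are of this kind.

A \emph{correspondent} of $\SS\le\TT$ over $\mathbf L$ is a relational condition that holds for exactly those $L$-relations which satisfy $\SS\le\TT$. The next lemma shows in particular that over $\mathbf 2$ this is ordinary first-order definability.

\begin{lemma}\label{lem:fo}
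Let $L_0\subseteq L$ be finite. For relations with values in $L_0$, each relational condition is equivalent to a first-order sentence in the binary predicates ``$R(x,y)=v$'', $v\in L_0$.
\end{lemma}

\begin{proof}
Suppose that the condition has $k$ variables ranging over $L$. Once $R$ and the values of the point variables are fixed, a term defines a map $L^k\to L$ and a formula defines a subset of $L^k$. We claim that for each term or formula these objects come from a finite list independent of $U$ and $R$, and that first-order formulas tell which member of the list occurs.

This is clear for atomic terms. It is preserved by the finitary operations, inequalities, connectives and quantifiers over $L$, since each of these determines the new object from the old ones. The map defined by $\bigvee_y t$ is the join of those members of the list of $t$ that occur for some $y$, and first-order formulas tell which these are. The same argument applies to $\bigwedge_y$, $\exists y$ and $\forall y$.
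\end{proof}

\subsection{Pairs of crisp relations}

A pair $(\rho,\sigma)$ of crisp relations on $U$ interprets the letters on maps $p\colon U\to\{0,1\}$ by
\[
\U p(x)=\max\{p(y)\mid x\,\rho\,y\},\qquad \L p(x)=\min\{p(y)\mid x\,\sigma\,y\},
\]
where $\max\emptyset=0$ and $\min\emptyset=1$. The pair \emph{satisfies} $\SS\le\TT$ if $\SS p\le\TT p$ for all $p$.

For a prime filter $F$ of $L$, the set $F^*=\{a\mid a'\notin F\}$ is again a prime filter \cite{BR}. Let $R_F=\{(x,y)\mid R(x,y)\in F\}$.

\begin{lemma}\label{lem:levels}
An $L$-relation $R$ on a finite universe satisfies $\SS\le\TT$ if and only if $(R_F,R_{F^*})$ satisfies it for every prime filter $F$.
\end{lemma}

\begin{proof}
The characteristic function $\chi$ of $F$ preserves finite joins and meets. Hence $\chi\circ\WW A=\WW(\chi\circ A)$ for each word $\WW$, where the right side is computed in $(R_F,R_{F^*})$. Every $p$ has the form $\chi\circ A$. Moreover, $a\le b$ holds in $L$ exactly when every prime filter containing $a$ contains $b$.
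\end{proof}

In particular, for a crisp relation on a finite universe, satisfaction does not depend on $\mathbf L$.

\section{Correspondence results}\label{sec:corr}

\subsection{Simple inequalities}

The positive half of the classification is the usual minimal valuation argument \cite{Sahlqvist,vB83}. We include it to show that it works in every $\mathbf L$.

Put $R^0(x,y)=I_x(y)$ and $R^{k+1}(x,y)=\bigvee_z(R(x,z)\wedge R^k(z,y))$. By distributivity, $\U^k$ and $\L^k$ are the approximation operators of $R^k$.

\begin{proposition}\label{prop:simple}
For $y\in U$ and $a\in L$, let $M_{y,a}(z)=(R^l(y,z)\Rightarrow a')'$. Then $R$ satisfies $\U^k\L^l\le\TT$ if and only if
\begin{equation}\label{eq:sahl}
(\forall x,y\in U)(\forall a\in L)\quad R^k(x,y)\wedge a\le\TT M_{y,a}(x).
\end{equation}
Consequently, every simple inequality has a correspondent over every $\mathbf L$.
\end{proposition}

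\begin{proof}
For $a,b,r\in L$, the inequality $a\le r'\vee b$ is equivalent to $r\wedge b'\le a'$, and hence to $(r\Rightarrow a')'\le b$. Thus $a\le\L^lA(y)$ if and only if $M_{y,a}\le A$.

Taking $A=M_{y,a}$ gives $R^k(x,y)\wedge a\le\U^k\L^lM_{y,a}(x)$, so the inequality implies \eqref{eq:sahl}. Conversely, given $A$ and $y$, take $a=\L^lA(y)$. Then $M_{y,a}\le A$, and \eqref{eq:sahl} gives $R^k(x,y)\wedge\L^lA(y)\le\TT A(x)$. Now take the join over $y$.

Written out, \eqref{eq:sahl} is a relational condition. The other simple inequalities are dual to these or always true.
\end{proof}

\begin{example}
The two inequalities left without a correspondent in \cite{JK} are simple. The inequalities $\L\le\U$ and $\L\U\le\U$ hold if and only if, respectively,
\begin{align*}
a&\le{\bigvee}_y\big(R(x,y)\wedge(R(x,y)\Rightarrow a')'\big),\\
a&\le{\bigvee}_y\Big(R(x,y)\wedge{\bigwedge}_z\big(R(y,z)'\vee(R(x,z)\Rightarrow a')'\big)\Big)
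\end{align*}
for all $x\in U$ and $a\in L$. The second condition comes from the dual inequality $\L\le\U\L$.
\end{example}

\subsection{A general result}

\begin{definition}
An inequality is \emph{hard over $\mathbf L$} if
\begin{enumerate}
\item no relational condition is equivalent to it on all finite universes, and
\item for some finite $L_0\subseteq L$, it is coNP-complete to decide whether a relation on a finite universe with values in $L_0$ satisfies it.
\end{enumerate}
\end{definition}

We derive hardness from hypergraph colouring. This idea underlies the classical treatment of the McKinsey axiom \cite{vB75,Goldblatt}.

A \emph{table} is a map $c\colon X\times X\to X$, where $X$ is finite and non-empty. Its \emph{rows} are the maps $c(a,\cdot)$. For a $\{0,1\}$-valued map $p$ defined at least on $X$, let
\[
C(p)=\min_a\max_b p(c(a,b)),\qquad D(p)=\max_a\min_b p(c(a,b)).
\]
We call $c$ \emph{uncolourable} if $C(p)\le D(p)$ for all $p$. This means that each two-colouring of $X$ makes some row monochromatic.

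An \emph{encoding} for $\SS\le\TT$ assigns to each table $c$, in polynomial time, a relation $R_c$ with values in a fixed finite set $L_0\subseteq L$, in such a way that:
\begin{itemize}
\item the universe of $R_c$ depends only on $X$;
\item for fixed $X$, $x$ and $y$, the value $R_c(x,y)$ depends on at most two rows of $c$;
\item $R_c$ satisfies $\SS\le\TT$ if and only if $c$ is uncolourable.
\end{itemize}
In our constructions, all requirements except the last will be evident.

\begin{lemma}\label{lem:hard}
An inequality that has an encoding is hard over $\mathbf L$. No relational condition is equivalent to it even on the relations $R_c$.
\end{lemma}

\begin{proof}
There are only finitely many pairs $(F\cap L_0,F^*\cap L_0)$. By Lemma~\ref{lem:levels}, a failure of the inequality is certified by such a pair, a map $p$ and a point. So the problem is in coNP. Two-colourability of hypergraphs is NP-complete \cite{Lovasz}. A non-empty family of non-empty edges can be written as a table by repeating rows and entries and adding unused vertices. Hence the problem is coNP-complete.

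Given bits $e_1,\dots,e_N$, let $X=\{u_0,\dots,u_N,v_0,\dots,v_N\}$. Form a table whose rows list the following $2N+2$ sets: $\{u_0,u_N\}$; the sets $\{u_r,v_r\}$; and, for $1\le r\le N$, the set $\{u_{r-1},u_r\}$ if $e_r=1$ and $\{v_{r-1},u_r\}$ if $e_r=0$. This table is uncolourable exactly when $e_1+\dots+e_N$ is even. Each value $R_c(x,y)$ depends on at most two bits.

A first-order sentence is evaluated by circuits of constant depth and polynomial size, with unbounded fan-in. By Lemma~\ref{lem:fo}, a relational condition equivalent to the inequality on the relations $R_c$ would therefore give such circuits for parity. These do not exist \cite{FSS}.
\end{proof}

\subsection{Non-Kleene algebras}

In this subsection, $\SS\le\TT$ is not simple until Theorem~\ref{thm:main}. Let $i$ and $j$ be least such that
\begin{equation}\label{eq:ij}
s_is_{i+1}=\L\U\qquad\text{and}\qquad t_jt_{j+1}=\U\L .
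\end{equation}

A \emph{coloured graph} is a finite set with a red and a blue relation, which may overlap. In the \emph{first reading}, $\U$ is evaluated along red edges and $\L$ along blue edges. In the \emph{second reading}, the colours are interchanged. The graph is \emph{valid} if both readings satisfy $\SS\le\TT$. We call red the \emph{colour of} $\U$ and blue the colour of $\L$. A \emph{sink} is a point $z$ whose only successor in each colour is $z$ itself. At a sink, $\WW p(z)=p(z)$ for every word $\WW$.

\begin{lemma}\label{lem:embed}
Let $\mathbf L$ be non-Kleene. To each coloured graph one can assign an $L$-relation $R$ on its points which satisfies $\SS\le\TT$ exactly when the graph is valid. The value $R(x,y)$ depends only on the colours of $(x,y)$ and on whether $x=y$.
\end{lemma}

\begin{proof}
Choose $a,b$ with $a\wedge a'\nleq b\vee b'$, and put $\alpha=a\wedge a'$ and $\beta=b\wedge b'$. Then $\alpha\le\alpha'$, $\beta\le\beta'$ and $\alpha\nleq\beta'$. Let $R(x,y)$ be the join of $(\alpha\wedge\beta')\vee(\alpha'\wedge\beta)$ with $\alpha$ if $(x,y)$ is red, with $\beta$ if $(x,y)$ is blue, and with $\alpha'\wedge\beta'$ if $x=y$.

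For a prime filter $F$, put $\lambda=1$ if $\alpha\in F$, put $\lambda=-1$ if $\alpha'\notin F$, and put $\lambda=0$ otherwise. Define $\mu$ from $\beta$ in the same way. Passing to $F^*$ changes both signs. We have
\[
R_F=\begin{cases}
U\times U&\text{if }\lambda+\mu>0,\\
\text{the red relation}&\text{if }(\lambda,\mu)=(1,-1),\\
\text{the identity relation}&\text{if }(\lambda,\mu)=(0,0),\\
\text{the blue relation}&\text{if }(\lambda,\mu)=(-1,1),\\
\emptyset&\text{if }\lambda+\mu<0.
\end{cases}
\]
Since $\alpha\nleq\beta'$, the case $(1,-1)$ occurs, and hence so does $(-1,1)$. These give the two readings of the graph. The remaining pairs $(R_F,R_{F^*})$ always satisfy the inequality. Indeed, for two identity relations both sides equal $p$. For $(U\times U,\emptyset)$ we have $\TT p=1$, because $\TT$ contains $\L$. For $(\emptyset,U\times U)$ we have $\SS p=0$, because $\SS$ contains $\U$. Now apply Lemma~\ref{lem:levels}.
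\end{proof}

It remains to turn tables into coloured graphs. There are two constructions.

\begin{lemma}\label{lem:fork}
If neither of $\SS,\TT$ is a prefix of the other, then $\SS\le\TT$ has an encoding over every non-Kleene $\mathbf L$.
\end{lemma}

\begin{proof}
Write $\SS=\PP\SS_1$ and $\TT=\PP\TT_1$, where $\PP$ is the longest common prefix, and let $k=|\PP|$. Let $\bar\SS$ be the prefix of $\SS$ of length $\max(i,k)+1$, and $\bar\TT$ the prefix of $\TT$ of length $\max(j,k)+1$.

Given a table $c$, take the elements of $X$ as sinks. Add a \emph{node} $(\WW,\xi)$ for each proper prefix $\WW$ of $\bar\SS$ or $\bar\TT$ and each $\xi\in X^{|\WW|}$. If $\WW s$ is a prefix of $\bar\SS$ or $\bar\TT$, draw an edge of the colour of $s$ from $(\WW,\xi)$ to $(\WW s,\xi b)$ for each $b\in X$. Here $(\bar\SS,\xi)$ stands for the sink $c(\xi_i,\xi_{i+1})$, and $(\bar\TT,\xi)$ stands for $c(\xi_j,\xi_{j+1})$.

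The \emph{root} is the node with empty $\WW$, and the \emph{forks} are the nodes $(\PP,\xi)$. A point is \emph{low} if it is a sink or a node with $|\WW|>k$. For a low node there is only one choice of $s$ above, and we call it the letter of the node.

In the first reading, $\SS$ and $\TT$ follow their own branches from the root. The $r$th letter takes a maximum or minimum over $\xi_r$, and only two coordinates affect the sink that is reached. Thus, at the root,
\begin{equation}\label{eq:root}
\SS p=C(p)\qquad\text{and}\qquad\TT p=D(p).
\end{equation}
Every path of length $k$ from a point other than the root ends at a low point. This will remain true when we add sinks in Case~2. So in either reading:
\begin{equation}\label{eq:low}
\text{if $\SS_1p\le\TT_1p$ at all low points, then $\SS p\le\TT p$ at all points except the root.}
\end{equation}

\emph{Case 1: $s_{k+1}=\U$ and $t_{k+1}=\L$.} A low node has no edges of one of the two colours. In either reading, therefore, $\SS_1p=0$ or $\TT_1p=1$ there. By \eqref{eq:low} and \eqref{eq:root}, only the second reading at the root is left to examine.

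If $k\ge1$, the common first letter finds no edges, so both sides have the same value. Let $k=0$. Each letter is now evaluated along the colour of the opposite letter, so $\SS$ enters the branch of $\bar\TT$ and $\TT$ enters that of $\bar\SS$. Suppose that $s_h=t_h$ for some $h\le\min(i,j)+1$, and take the least such $h$. Both words follow these branches for $h-1$ steps and then find no edges. Hence both values are $0$ if $s_h=\U$, and both are $1$ if $s_h=\L$. If there is no such $h$, the minimality of $i$ and $j$ gives $i=j$ and $\bar\TT=\bar\SS^d$. Then both words reach the sinks, and \eqref{eq:root} holds again.

\emph{Case 2: $s_{k+1}=\L$ and $t_{k+1}=\U$.} Add two sinks $z_0$ and $z_1$. Give each low node edges of both colours to $z_0$ if its letter is $\U$, and to $z_1$ if its letter is $\L$. Give each fork a red edge to $z_0$ and a blue edge to $z_1$. At a low node joined to $z_e$ we have $\SS_1p\le p(z_e)\le\TT_1p$ in both readings. By \eqref{eq:low}, only the root matters.

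In the first reading, $\SS_1p\le p(z_1)$ and $p(z_0)\le\TT_1p$ at all forks. So the inequality holds at the root unless $p(z_0)=0$ and $p(z_1)=1$. For such $p$, the new edges only add $0$ to maxima and $1$ to minima, and \eqref{eq:root} still holds.

For $k\ge1$, the second reading is treated as in Case~1. For $k=0$, it gives $\SS p\le p(z_0)$ and $p(z_1)\le\TT p$ at the root, so we may assume that $p(z_0)=1$ and $p(z_1)=0$. Then the new edges have no effect at the root, nor when a letter is evaluated at a node of the opposite letter. A letter evaluated at a node of the same letter sees only the new sink. It gives $1$ if it is $\U$, and $0$ if it is $\L$. As in Case~1, either both sides have the same value or \eqref{eq:root} holds.

In both cases the graph is valid exactly when $c$ is uncolourable. Lemma~\ref{lem:embed} gives the encoding.
\end{proof}

\begin{lemma}\label{lem:prefix}
If $\SS$ is a proper prefix of $\TT$, then $\SS\le\TT$ has an encoding over every non-Kleene $\mathbf L$.
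\end{lemma}

\begin{proof}
Let $l=\max(m,j)+1$, so that $m<l\le n$. The elements of $X$ are again sinks. The nodes are sequences $\xi$ over $X$ in which the $i$th entry, if present, also carries a mark $0$ or $1$. The root is the empty sequence. A node of length $r-1$ has edges of the colour of $t_r$ to all its extensions by one entry. Sequences with mark $0$ stop at length $m$, where they stand for the sink $c(\xi_i,\xi_{i+1})$. Sequences with mark $1$ stop at length $l$, where they stand for $c(\xi_j,\xi_{j+1})$.

Consider the first reading at the root. The $i$th letter of both words takes a minimum, and the part with mark $0$ contributes $C(p)$, whatever the earlier entries are. Hence $\TT p=C(p)\wedge D(p)$ and $\SS p\le C(p)$. We have $\SS p=C(p)$ if $p=1$ on the nodes of length $m$ with mark $1$, and these nodes lie outside $X$. So the inequality holds at the root for all $p$ exactly when $c$ is uncolourable. In the second reading, the common first letter finds no edges at the root, and both sides agree.

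Let $x$ be another node. We show that all paths used to evaluate $\SS$ at $x$, in either reading, end at sinks. The remaining letters of $\TT$ then have no effect, so $\SS p(x)=\TT p(x)$.

If $l=m+1$, every path of length $m$ from $x$ ends at a sink. Otherwise $j>m$, and the minimality of $j$ gives $t_1\cdots t_j=\L^i\U^{j-i}$. Let $x$ have length $r\ge1$. If a path of length $m$ from $x$ avoids the sinks, then $r+m\le j$. Its $i$th and $(i+1)$th edges have the colours of $t_{r+i}$ and $t_{r+i+1}$, so both are red only. But $s_is_{i+1}=\L\U$ requires two different colours. Thus the path is not used.

So the graph is valid exactly when $c$ is uncolourable, and Lemma~\ref{lem:embed} applies.
\end{proof}

We can now state the classification.

\begin{theorem}\label{thm:main}
Let $\mathbf L$ be a complete De~Morgan Heyting algebra that is not a Kleene algebra. For any words $\SS$ and $\TT$, the following are equivalent:
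\begin{enumerate}
\item $\SS\le\TT$ is simple;
\item $\SS\le\TT$ has a correspondent over $\mathbf L$;
\item some relational condition is equivalent to $\SS\le\TT$ on all finite universes.
\end{enumerate}
If these conditions fail, then $\SS\le\TT$ is hard over $\mathbf L$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:simple}, (1) implies (2), and (2) clearly implies (3). Suppose that the inequality is not simple. Passing to the dual if $\TT$ is a prefix of $\SS$, we obtain an encoding from Lemma~\ref{lem:fork} or Lemma~\ref{lem:prefix}. By Lemma~\ref{lem:hard} the inequality is hard, so (3) fails.
\end{proof}

\begin{corollary}
An inequality has a correspondent over every complete De~Morgan Heyting algebra if and only if it is simple. \qed
\end{corollary}

\subsection{Kleene algebras}

The hypothesis of Theorem~\ref{thm:main} cannot be weakened.

\begin{proposition}
Let $\mathbf L$ be a Kleene algebra and $\WW$ a word. Then $R$ satisfies $\L\WW\le\U\WW$ if and only if the inequality holds for the constant $L$-sets $\mathbf 0$ and $\mathbf 1$. In particular, the non-simple inequality $\L\U\L\le\U\U\L$ has a correspondent over $\mathbf L$.
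\end{proposition}

\begin{proof}
Assume the two instances. Fix $A$ and $x$, and put $B=\WW A$, $l=\L B(x)$, $u=\U B(x)$ and $r_y=R(x,y)$. We have $l\le\L\WW\mathbf 1(x)\le\U\WW\mathbf 1(x)\le\bigvee_yr_y$. So it suffices to prove $l\wedge r_y\le u$ for each $y$.

Put $k=l\wedge r_y\wedge r_y'$. Since $l\le r_y'\vee B(y)$, we have $l\wedge r_y\le k\vee u$. By the Kleene law, for every $z$,
\[
k\le(r_z'\vee r_z)\wedge(r_z'\vee B(z))\le r_z'\vee u .
\]
Taking the meet over $z$ gives $k\le\L\mathbf 0(x)\vee u$. Finally, $\L\mathbf 0(x)\le\L\WW\mathbf 0(x)\le\U\WW\mathbf 0(x)\le u$.
\end{proof}

\section{From $L$-relations to crisp relations}\label{sec:crisp}

We now use a single crisp relation $\rho$, viewed as a directed graph. A sink is a point whose only successor is itself. The relation is \emph{serial} if every point has a successor, and then $\L\le\U$. By Lemma~\ref{lem:levels}, an encoding by crisp relations works over every $\mathbf L$.

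For words of equal length, write $\VV\preceq\WW$ if $\WW$ has $\U$ at each position where $\VV$ has $\U$. In this case every serial crisp relation satisfies $\VV\le\WW$.

\subsection{Words of equal length}

\begin{theorem}\label{thm:equal}
Suppose that $\SS\le\TT$ is not simple, $m=n$ and $\SS\not\preceq\TT$. Then $\SS\le\TT$ has an encoding by serial crisp relations. Hence it is hard over every $\mathbf L$.
\end{theorem}

\begin{proof}
Give position $r$ the \emph{type} $\tA$, $\tO$, $\tG$ or $\tB$ according as $(s_r,t_r)$ is $(\L,\L)$, $(\U,\U)$, $(\L,\U)$ or $(\U,\L)$. We let these types act on non-empty families of pairs of bits by $(\min,\min)$, $(\max,\max)$, $(\min,\max)$ and $(\max,\min)$, respectively. A variable $x$ stands for the pair $(p(x),p(x))$.

Take an expression in which the operations along each branch form a subsequence of the string of types. By inserting nodes with one successor, we turn it into a tree with all leaves at depth $n$, in which an operation at depth $r-1$ has the type of position $r$. Identify the leaves with their variables, and give all variables a common new sink $z$ as their only successor. At the root, $(\SS p,\TT p)$ is the value of the expression. At every other point both sides equal $p(z)$, because all paths of length $n$ end at $z$.

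Write $c_{ab}$ for $c(a,b)$. Below, subscripts range over $X$, square brackets list arguments, and $w$ is a new variable.
\[
\begin{array}{l|l|l}
\text{subsequence}&\text{expression}&\text{value}\\\hline
\tG\tB&\tG_a\tB_b\,c_{ab}&(C,D)\\
\tA\tO\tB&\tA[\,(\tO_b\,c_{ab})_a,\ \tO_a\tB_b\,c_{ab}\,]&(C,C\wedge D)\\
\tA\tB\tO\tA&\tA[\,(\tO_b\,c_{ab})_a,\ \tB[\tO_x\,x,\ \tO_a\tA_b\,c_{ab}]\,]&(C,C\wedge D)\\
\tB\tA\tO\tA&\tB[\,\tA_a\tO_b\,c_{ab},\ \tA[(\tO_b\,c_{ab})_a,\ \tO_a\tA_b\,c_{ab}]\,]&(C,C\wedge D)\\
\tB\tG\tO\tA,\ \tB\tG\tA\tO&\tB[\,\tG_a\tO_b\,c_{ab},\ \tG_a\tA_b\,c_{ab}\,]&(C,D)\\
\tA\tB\tG\tA&\tA[\,w,\ (\tB_b\tG[c_{ab},w])_a,\ \tB[w,\ \tG_a\tA_b\,c_{ab}]\,]&(C,D)\text{ if }p(w)=1
\end{array}
\]
In the last row, the first coordinate is $0$ if $p(w)=0$. Thus each row gives an encoding. Passing to the dual inequality interchanges $\tA$ and $\tO$ and fixes $\tG$ and $\tB$. It remains to find one of the listed subsequences, up to this symmetry.

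Since $\SS\not\preceq\TT$, the type $\tB$ occurs. We may assume that $\tG\tB$ is not a subsequence, so every $\tG$ follows the last $\tB$. Since the inequality is not simple, one of $\tA\tO,\tA\tB,\tG\tO$ occurs, and so does one of $\tO\tA,\tO\tB,\tG\tA$.

If both $\tA$ and $\tO$ occur before the last $\tB$, we get $\tA\tO\tB$ or its dual. If just one does, say $\tA$, we get $\tA\tB\tO\tA$ or $\tA\tB\tG\tA$. Suppose that neither does. If both $\tG\tO$ and $\tG\tA$ occur, we get $\tB\tG\tO\tA$ or $\tB\tG\tA\tO$. Otherwise we may assume that $\tG\tO$ does not occur, so $\tA\tO$ does. Then $\tO\tA$ occurs too, because every $\tG$ follows every $\tO$. This gives $\tB\tA\tO\tA$ or its dual.
\end{proof}

\begin{corollary}\label{cor:equal}
Let $m=n$. On serial crisp relations, $\SS\le\TT$ is equivalent to a first-order sentence if and only if it is simple or $\SS\preceq\TT$. If $s_1\ne t_1$, the same criterion holds on all crisp relations.
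\end{corollary}

\begin{proof}
If $\SS\preceq\TT$, the inequality holds for all serial relations. If moreover $s_1\ne t_1$, then $s_1=\L$ and $t_1=\U$, so it fails at any point without successors and therefore expresses seriality. The other cases follow from Proposition~\ref{prop:simple}, Theorem~\ref{thm:equal} and Lemma~\ref{lem:hard}.
\end{proof}

\subsection{Words of different lengths}

By duality, it is enough to consider $m<n$.

\begin{theorem}\label{thm:unequal}
Suppose that $\SS\le\TT$ is not simple, $m<n$, and no factor $\WW$ of $\TT$ of length $m$ satisfies $\WW\preceq\SS$. Then $\SS\le\TT$ has an encoding by serial crisp relations. Hence it is hard over every $\mathbf L$.
\end{theorem}

\begin{proof}
The hypothesis on factors says that
\begin{equation}\label{eq:clash}
\text{for each $r$ with $0\le r\le n-m$ there is $h\le m$ with $s_h=\L$ and $t_{r+h}=\U$.}
\end{equation}
Let $g$ be least with $s_g=\L$ and $t_g=\U$, and choose $i,j$ as in \eqref{eq:ij}. The graph has the following points:
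\begin{itemize}
\item \emph{trunk nodes} $\xi\in X^r$ for $0\le r<g$, the empty sequence being the root;
\item $\SS$-nodes $(\SS,\xi)$ with $g\le|\xi|<m$, and $\TT$-nodes $(\TT,\xi)$ with $g\le|\xi|<n$;
\item the elements of $X$, further points $d_g,\dots,d_m$, and a sink $z$.
\end{itemize}
Put $d_r=z$ for $r<g$ and for $r>m$. Call trunk nodes and $\TT$-nodes \emph{main nodes}.

Each node has edges to its extensions by one entry. Trunk nodes of length $g-1$, called forks, have extensions of both kinds. The pair $(\SS,\xi)$ of length $m$ stands for $c(\xi_i,\xi_{i+1})$, and $(\TT,\xi)$ of length $n$ stands for $c(\xi_j,\xi_{j+1})$. The only successor of an element of $X$ is $z$, and that of $d_r$ is $d_{r+1}$ for $g\le r\le m$. Finally, each main node of length $r-1$ with $t_r=\U$ has an edge to $d_r$.

\emph{Points other than the root.} From such a point $x$, all paths of length $n$ end at $z$, so $\TT p(x)=p(z)$. We show that $\SS p(x)\le p(z)$. All paths of length $m$ from $x$ also end at $z$, unless $x$ is a main node of length $r$ with $1\le r\le n-m$. In that case choose $h$ by \eqref{eq:clash}, and let $y$ be reached from $x$ in $h-1$ steps. If $y$ is not a main node, all paths of length $m-h+1$ from $y$ end at $z$. If $y$ is a main node, it has an edge to $d_{r+h}$, from which $m-h$ further steps lead to $z$. Since $s_h=\L$, we get $s_h\cdots s_mp(y)\le p(z)$ in both cases. The relation is serial, so $\SS p(x)\le p(z)$.

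\emph{The root.} A path of length $n$ from the root ends at $z$ if it enters the $\SS$-branch or passes through some $d_r$. If $p(z)=1$, the edge to $d_g$ gives $t_g\cdots t_np=1$ at all forks, and so $\TT p=1$ at the root.

Let $p(z)=0$. In evaluating $\TT$, the edges into the $\SS$-branch and to the points $d_r$ only add $0$ to maxima. Hence $\TT p=D(p)$. If $r<g$ and $t_r=\U$, then $s_r=\U$, so the edges from the trunk to $z$ do not affect $\SS$ either. At a fork, $s_g$ takes a minimum over successors that include the $\SS$-branch. Hence $\SS p\le C(p)$. Equality holds if $p=1$ at $d_m$ and at all $\TT$-nodes of length $m$, and none of these points is in $X\cup\{z\}$. So the inequality holds at the root exactly when $c$ is uncolourable.
\end{proof}

\begin{corollary}\label{cor:almost}
Among the $(N+1)2^N$ inequalities with $m+n=N$, all but a fraction $O(\log N/N)$ are hard over every $\mathbf L$.
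\end{corollary}

\begin{proof}
Choose $m$ uniformly from $\{0,\dots,N\}$, and the letters uniformly and independently. With probability $1-O(\log N/N)$ we have $m\ne n$ and $m,n\ge7\ln N$. Fix such lengths, where by duality $m<n$. The inequality is simple with probability at most $(m+1)2^{-m}+(n+1)2^{-n}=O(1/N)$. Each of the at most $N$ factors $\WW$ satisfies $\WW\preceq\SS$ with probability $(3/4)^m\le N^{-2}$. Now apply Theorem~\ref{thm:unequal}.
\end{proof}

\subsection{A family of global correspondences}

We now exhibit a family in which the hypothesis on factors in Theorem~\ref{thm:unequal} is the exact dividing line. Here $\mathbf L=\mathbf 2$, words act on subsets, and universes may be infinite. We use the axiom of choice.

\begin{theorem}\label{thm:family}
Let $\SS=\U\L\U$ and $\TT=\L\U\VV\L$, where $\VV$ is a non-empty word. If $\L$ occurs in $\VV$, then a crisp relation satisfies $\SS\le\TT$ if and only if
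\begin{equation}\label{eq:family}
(\forall x\in U)(\exists w\in U)\quad x\in\L\U\L\{w\}\cap\TT\{w\}.
\end{equation}
If $\L$ does not occur in $\VV$, then $\SS\le\TT$ is hard over every $\mathbf L$.
\end{theorem}

We need two lemmas. In both, $\L$ occurs in $\VV$ and $\rho$ satisfies $\SS\le\TT$. Note that $n=|\VV|+3$.

Call a point \emph{inner} if it has a predecessor. Two points, possibly equal, are \emph{siblings} if they have a common predecessor. For siblings $y,y'$ and any set $B$, the inequality and its dual give
\begin{align}
y\in\L\U B&\implies y'\in\U\VV\L B,\label{eq:sib1}\\
y\in\L\VV^d\U B&\implies y'\in\U\L B.\label{eq:sib2}
\end{align}
By \eqref{eq:sib1} with $y=y'$, every inner point has a successor. We call a cycle \emph{closed} if each of its points has exactly one successor.

\begin{lemma}\label{lem:cycle}
From every inner point a closed cycle can be reached. The length of any closed cycle divides $n-3$.
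\end{lemma}

\begin{proof}
Suppose that each point of a path $x_0,\dots,x_n$ has exactly one successor. Then $x_0\in\SS\{x_3\}\subseteq\TT\{x_3\}$, so $x_n=x_3$. This proves the second claim. For the first, it suffices to reach such a path.

Restrict $\rho$ to the set $Y$ of points reachable from the given inner point. The restriction is serial and satisfies $\SS\le\TT$. Put $q=n-2$. By \eqref{eq:sib1}, for all $B\subseteq Y$,
\begin{equation}\label{eq:step}
\L\U B\subseteq\U\VV\L B\subseteq\U^q\L B .
\end{equation}
Let $\kappa$ be the least cardinality of a successor set in $Y$, and let $K$ be the set of points with exactly $\kappa$ successors.

Let $y\in K\cap\L\U B$. For each successor of $y$, choose one of its successors in $B$. This gives $B_0\subseteq B$ with $|B_0|\le\kappa$ and $y\in\L\U B_0$. By the minimality of $\kappa$, we have $\L B_0\subseteq K\cap\L B$. So \eqref{eq:step} gives $y\in\U^q(K\cap\L B)$. By iteration,
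\begin{equation}\label{eq:iter}
K\cap\L\U^rB\subseteq\U^{qr}(K\cap\L B)\qquad(r\ge0).
\end{equation}

Taking $B=Y$ and $r=1$ gives $K\subseteq\U^qK$. Put $E=\U^{q-1}K$. Then $K\subseteq\U E$, so $K\cap\L(Y\setminus E)=\emptyset$. By \eqref{eq:iter}, also $K\cap\L\U\U(Y\setminus E)=\emptyset$. Hence
\[
K\subseteq\U\L\L E\subseteq\SS E\subseteq\TT E\subseteq\L\U^{n-1}E=\L\U^eK,\qquad\text{where }e=n+q-2 .
\]
Define $K_0=K$ and $K_{t+1}=K\cap\L K_t$. If $K\subseteq\U^rK_t$, then $K\subseteq K\cap\L\U^{e+r}K_t$, and \eqref{eq:iter} gives $K\subseteq\U^{q(e+r)}K_{t+1}$. By induction, every $K_t$ is non-empty. Fix $x\in K_n$. All points within $n$ steps of $x$ lie in $K$, so it remains to show that $\kappa=1$.

Suppose that $\kappa$ is infinite. At most $\kappa$ points lie within $n$ steps of $x$, and each has $\kappa$ successors. By a recursion of length at most $\kappa$, choose for each of them two successors not chosen before. Let $B$ consist of the first member of each pair. Then all these points lie in $\U B\setminus\L B$. Thus $x\in\SS B\setminus\TT B$, a contradiction.

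So $\kappa$ is finite. Starting from a point of $K$, choose $B$ as above with $|B|\le\kappa$ and $\L\U B\ne\emptyset$. Write $\VV=\VV_0\L\U^r$. On a serial relation every word maps $\emptyset$ to $\emptyset$, so \eqref{eq:step} gives $\L\U^r\L B\ne\emptyset$. By \eqref{eq:step} again, $\L\U B_1\ne\emptyset$ implies $\L B_1\ne\emptyset$ for any $B_1$. Applying this $r$ times, we find $v\in\L\L B$. Each successor of $v$ has at least $\kappa$ successors, all in $B$, so its successor set is $B$. Hence $v\in\L\U\{b\}$ for any $b\in B$. It follows that $\L\{b\}\ne\emptyset$, and so $\kappa=1$.
\end{proof}

Let $Z$ be the union of the closed cycles and $f\colon Z\to Z$ the successor map. It is a permutation, and $f^{n-3}$ is the identity. For $w\in Z$, let $G_w$ be the set of inner points in $\U\L\{w\}$. Thus an inner point is in $G_w$ exactly when it has a successor whose only successor is $w$.

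\begin{lemma}\label{lem:spread}
For each inner point $y$ there is $w\in Z$ such that all siblings of $y$ lie in $G_w$.
\end{lemma}

\begin{proof}
We first prove two claims.

(a) \emph{If $y\in G_w$, then all successors of $y$ lie in $G_{f(w)}$.} Let $v$ be a successor of $y$ whose only successor is $w$. The only path of length $n-1$ from $v$ ends at $f^{n-2}(w)=f(w)$. So $v\in\L\VV^d\U\{f(w)\}$, and \eqref{eq:sib2} applies.

(b) \emph{If $y$ is inner and all its successors lie in $G_{f(w)}$, then all siblings of $y$ lie in $G_w$.} Since $\U$ occurs in $\VV^d$, we can write $\L\VV^d\U=\L^k\U\WW$ with $k\ge1$ and $|\WW|=n-2-k\ge1$. By (a), each point reached from $y$ in $k$ steps lies in $G_{f^k(w)}$. So it has a successor $v$ whose only successor is $f^k(w)$. The only path of length $|\WW|$ from $v$ ends at $f^{n-3}(w)=w$. Hence $y\in\L^k\U\WW\{w\}$, and \eqref{eq:sib2} applies.

By (a) and (b), each $G_w$ is closed under taking siblings. Therefore, if an inner point has one successor in $G_{f(w)}$, then all its successors lie there, and by (b) the point lies in $G_w$. Each $y\in Z$ lies in $G_{f^2(y)}$. By Lemma~\ref{lem:cycle} and induction on the distance to $Z$, every inner point lies in some $G_w$.
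\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Assume \eqref{eq:family}, let $x\in\SS B$, and take $w$ as in \eqref{eq:family}. Since $x\in\L\U\L\{w\}$, we have $x\notin\SS(U\setminus\{w\})$. Hence $w\in B$, and $x\in\TT\{w\}\subseteq\TT B$.

Conversely, let $\L$ occur in $\VV$ and let $\rho$ satisfy the inequality. If $x$ has no successors, any $w$ will do. Otherwise, by Lemma~\ref{lem:spread}, all successors of $x$ lie in one set $G_w$, so $x\in\L\U\L\{w\}$. Each of them has a successor $v$ whose only successor is $w$. Since $f^{n-3}(w)=w$, we have $v\in\VV\L\{w\}$. Thus $x\in\TT\{w\}$.

Finally, suppose that $\L$ does not occur in $\VV$. Then every factor of $\TT$ of length $3$ has $\U$ in the middle, while $\SS$ has $\L$ there. So Theorem~\ref{thm:unequal} applies.
\end{proof}

\begin{remark}
The correspondences of Theorem~\ref{thm:family} have no local version. In the proof of Theorem~\ref{thm:unequal}, the analysis of the root uses \eqref{eq:clash} only to obtain $g$, and here $g=2$. By the parity argument of Lemma~\ref{lem:hard}, validity at a given point is not first-order definable.

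Nor are singletons enough as test sets, or even all finite and cofinite sets. For the relation $<$ on $\mathbb N$, we have $\SS B=\emptyset$ for finite $B$ and $\TT B=\mathbb N$ for cofinite $B$. Yet the set $B$ of even numbers has $\SS B=\mathbb N$ and $\TT B=\emptyset$. This example, like the splitting of successor sets in Lemma~\ref{lem:cycle}, follows van Benthem's treatment of the McKinsey axiom on transitive relations \cite{vB83}.
\end{remark}

\section*{Some concluding remarks}

Theorem~\ref{thm:main} settles the global correspondence problem for compositions of $\L$ and $\U$ over each non-Kleene algebra, and hence for results meant to hold over all complete De~Morgan Heyting algebras.

We have not obtained a full classification over a fixed Kleene algebra. By Theorems~\ref{thm:equal} and~\ref{thm:unequal}, a non-simple inequality with a correspondent must, up to duality, satisfy $\SS\preceq\TT$, or have $m<n$ and a factor $\WW$ of $\TT$ with $\WW\preceq\SS$. Over $\mathbf 2$, both kinds occur infinitely often. We do not know whether every inequality without a correspondent over $\mathbf 2$ or $[0,1]$ is hard.

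\begin{thebibliography}{99}

\bibitem{vB75}
J.~van Benthem. A note on modal formulae and relational properties. \emph{Journal of Symbolic Logic}, 40:55--58, 1975.

\bibitem{vB76}
J.~van Benthem. Modal reduction principles. \emph{Journal of Symbolic Logic}, 41:301--312, 1976.

\bibitem{vB83}
J.~van Benthem. \emph{Modal Logic and Classical Logic}. Bibliopolis, Naples, 1983.

\bibitem{BCY}
J.~van Benthem, B.~ten Cate, and X.~Yang. When do modal definability and preservation theorems transfer to the finite? arXiv:2603.12171, 2026.

\bibitem{BR}
A.~Bia{\l}ynicki-Birula and H.~Rasiowa. On the representation of quasi-Boolean algebras. \emph{Bulletin de l'Acad\'emie Polonaise des Sciences, Cl.~III}, 5:259--261, 1957.

\bibitem{BCM}
C.~Britz, W.~Conradie, and W.~Morton. Correspondence theory for many-valued modal logic. Preprint, 2024.

\bibitem{CMPP}
W.~Conradie, K.~Manoorkar, A.~Palmigiano, and M.~Panettiere. Modal reduction principles: a parametric shift to graphs. arXiv:2403.14026, 2024.

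\bibitem{DP}
D.~Dubois and H.~Prade. Rough fuzzy sets and fuzzy rough sets. \emph{International Journal of General Systems}, 17:191--209, 1990.

\bibitem{FSS}
M.~Furst, J.~B. Saxe, and M.~Sipser. Parity, circuits, and the polynomial-time hierarchy. \emph{Mathematical Systems Theory}, 17:13--27, 1984.

\bibitem{Goldblatt}
R.~I. Goldblatt. First-order definability in modal logic. \emph{Journal of Symbolic Logic}, 40:35--40, 1975.

\bibitem{JK}
J.~J\"arvinen and M.~Kondo. Relational correspondences for $L$-fuzzy rough approximations defined on De~Morgan Heyting algebras. arXiv:2307.16055, 2023.

\bibitem{Lovasz}
L.~Lov\'asz. Coverings and colorings of hypergraphs. In \emph{Proceedings of the Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing}, pages 3--12, 1973.

\bibitem{Pang}
B.~Pang, J.-S. Mi, and W.~Yao. $L$-fuzzy rough approximation operators via three new types of $L$-fuzzy relations. \emph{Soft Computing}, 23:11433--11446, 2019.

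\bibitem{Pawlak}
Z.~Pawlak. Rough sets. \emph{International Journal of Computer and Information Sciences}, 11:341--356, 1982.

\bibitem{Sahlqvist}
H.~Sahlqvist. Completeness and correspondence in the first and second order semantics for modal logic. In \emph{Proceedings of the Third Scandinavian Logic Symposium}, pages 110--143. North-Holland, 1975.

\bibitem{YaoLin}
Y.~Y. Yao and T.~Y. Lin. Generalization of rough sets using modal logics. \emph{Intelligent Automation \& Soft Computing}, 2:103--119, 1996.

\end{thebibliography}
\end{document}
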